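# Dimension-Free Robust Mean Estimation in Adversarial Order with Limited Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust mean estimation recovers the mean of a distribution on $\mathbb{R}^d$ from a sample in which an $\epsilon$ fraction of the points has been replaced. One pass and nearly linear space are known to suffice when the corrupted points arrive i.i.d. Diakonikolas, Kane, Pensia and Pittas (2022) asked whether this remains true if an adversary inspects the sample, chooses the outliers and then orders the stream. In this paper, we give a positive answer for Gaussian data, at no loss in the error rate. Our algorithm needs $d\cdot\mathrm{poly}(\log d,1/\epsilon)$ samples, stores $d\cdot\mathrm{poly}(\log n,1/\epsilon)$ numbers on a stream of length $n$, and has error $O(\epsilon\sqrt{\log(1/\epsilon)})$. This error is independent of $d$ and matches the best polynomial-time offline algorithms. The main idea is to run a chain of online least-squares learners along the stream, keep the few dominant directions that it finds, and discard the points that fail verification in the remaining directions. The result extends to all isotropic log-concave distributions, and it also yields a one-pass dimension reduction for corrupted mixture models.

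## 1 Introduction

Robust mean estimation is the task of estimating the mean $\mu\in\mathbb{R}^d$ of a distribution from $n$ samples, of which $\epsilon n$ may be arbitrary. It is a basic subroutine in robust regression, stochastic optimization and defenses against data poisoning (Diakonikolas and Kane 2019). For $\mathcal N(\mu,I)$, simple estimators such as the coordinate-wise median need little memory, but their error is of order $\epsilon\sqrt d$. Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016) gave polynomial-time estimators without this polynomial dependence on $d$. The former achieves

$$\|\hat\mu-\mu\|=O\big(\epsilon\sqrt{\log(1/\epsilon)}\big),\tag{1}$$

and statistical query lower bounds indicate that (1) cannot be improved in polynomial time (Diakonikolas, Kane and Stewart 2017). Dong, Hopkins and Li (2019) later obtained nearly linear running times. However, the algorithms achieving (1) in these works store at least $d^2$ numbers.

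To reduce the space, Diakonikolas et al. (2022) proposed a one-pass algorithm that attains (1) with $d\cdot\mathrm{polylog}(d/\epsilon)$ memory and $\widetilde O(d^2/\epsilon^2)$ samples. It assumes that the stream is drawn i.i.d. from one corrupted distribution, so that each new segment can play the role of another pass over the data. In their concluding discussion, they asked whether $\widetilde O_\epsilon(d)$ space, or any subquadratic space, suffices in one pass when the adversary chooses both the outliers and the order.

Two difficulties arise in that model. First, the outliers of one segment say nothing about those of the next. Second, even the inliers of a segment need not look Gaussian, because the adversary may sort them along a direction of its choice. Existing tools for adversarial streams do not overcome these difficulties. Price and Xun (2024) find a top eigenvector in nearly linear space, but require

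$$\lambda_1/\lambda_2=\Omega(\log n\log d),$$

whereas (1) requires detecting a variance of $1+O(\epsilon\log(1/\epsilon))$ against a background of $1$. Buzaglo et al. (2026) obtain nearly optimal regret for online PCA in linear memory, but their gain matrices must be independent of the learner's coins. The output of an outlier filter is not.

In this paper, we attain (1) in adversarial order by a method that resembles one from sparse matrix multiplication. Wan and Zhang (2021) cut a stream into buffers, extract the dominant subspace of an implicit matrix by simultaneous iteration, and check the remainder with an independent Gaussian probe. In our method, the multiplications are pipelined, so that no buffer is stored, and a failed check rejects a data point instead of a decomposition. Our contributions are the following.

- We develop verified deflation (VD). On any stream, it outputs a small subspace and accepts a set of points whose second moment outside that subspace is at most $1+O(\gamma)$. It accepts almost all points of a Gaussian-like cluster, in whatever order they arrive.
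- Using VD, we achieve (1) in one pass with space and sample size nearly linear in $d$. This answers the above question for Gaussian distributions, and more generally for distributions whose quadratic forms concentrate.
- We show that the same subspace nearly contains all component means of a corrupted and reordered mixture.

## 2 Preliminaries

In this section, we describe the model and recall the tools that we use. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $(x)_+=\max(x,0)$. Given vectors $y_t$ and an index set $T$, the matrix $Y_T$ has rows $y_t^\top$ for $t\in T$, and $Z_T$ is defined likewise from vectors $z_t$. The letter $C$ denotes a sufficiently large absolute constant.

### 2.1 Contamination in Adversarial Order

First, $n$ points are drawn i.i.d. An adversary inspects them, replaces at most $\epsilon n$ of them, and permutes the result into a stream $x_1,\dots,x_n$. We call this an *$\epsilon$-corrupted stream*. The adversary knows the algorithm but not its coins. The algorithm knows $n$ and reads the stream once. Space is counted in real numbers, and arithmetic is exact.

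A clean point is $\mu+z$, where $z$ has mean zero and covariance $\Sigma$. No bound on $\mu$ is assumed. The parameters $\kappa\ge1$ and $\tau\in[1,1/\epsilon]$ below are known.

**Assumption 1.** $\Sigma\preceq I$, and $\mathrm{Var}(z^\top Wz)\le\kappa\|W\|_F^2$ for every $W\succeq0$.

**Assumption 2.** $\Sigma\succeq(1-\epsilon\tau)I$, and $\mathbb E(\langle u,z\rangle^2-\tau)_+\le\epsilon\tau$ for every unit vector $u$.

Our error will be $O(\epsilon\sqrt\tau)$, while $\kappa$ affects only the resources. The following table lists some examples.

| Distribution of $z$ | $\kappa$ | $\tau$ | Error |
|---|---|---|---|
| $\mathcal N(0,I)$ | $2$ | $O(\log\frac1\epsilon)$ | $O(\epsilon\sqrt{\log(1/\epsilon)})$ |
| Independent $O(1)$-subgaussian coordinates of variance $1$ | $O(1)$ | $O(\log\frac1\epsilon)$ | $O(\epsilon\sqrt{\log(1/\epsilon)})$ |
| Isotropic log-concave | $O(\log 2d)$ | $O(\log^2\frac1\epsilon)$ | $O(\epsilon\log(1/\epsilon))$ |
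| $\mathcal N(0,\Sigma)$ with unknown $\Sigma\preceq I$ | $2$ | $1/\epsilon$ | $O(\sqrt\epsilon)$ |

The third row uses $\mathrm{Var}(z^\top Wz)\le4C_P\|W\|_F^2$, where the Poincaré constant $C_P$ of an isotropic log-concave distribution is $O(\log 2d)$ (Klartag 2023).

### 2.2 Offline Robust Mean Estimation

A multiset is *$(\epsilon,\delta)$-stable* around $\mu$ if every subset containing a $1-\epsilon$ fraction of it has mean within $\delta$ of $\mu$, and has second moment about $\mu$ within $\delta^2/\epsilon$ of $I$ in spectral norm. We use the following guarantee (Diakonikolas and Kane 2019; Diakonikolas, Kane and Pensia 2020).

**Theorem 1.** *Let $\epsilon$ be below a small absolute constant and let $\delta\ge C\epsilon$. Suppose that a $1-\epsilon$ fraction of a multiset forms a $(C\epsilon,\delta)$-stable set around $\mu$. Given the multiset, $\epsilon$ and $\delta$, a polynomial-time algorithm finds a point within $O(\delta)$ of $\mu$ with probability at least $0.99$.*

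### 2.3 Verified Simultaneous Iteration

Simultaneous iteration finds the dominant subspace of a matrix $A$ as the range of $(AA^\top)^qAH$, where $H$ is a thin Gaussian matrix (Musco and Musco 2015). Wan and Zhang (2021) verify the result by multiplying a fresh Gaussian vector repeatedly by the residual. Neither step forms $A$.

Our method rests on two standard facts. Let $A$ be fixed, and let $H$ have $\ell$ columns with independent $\mathcal N(0,1/\ell)$ entries. Then

$$\mathbb E\|AA^\top-AHH^\top A^\top\|_F^2\le2\|A\|_F^4/\ell,\tag{2}$$

which is the random projection bound for approximate matrix multiplication (Sarlós 2006). Moreover, for $\gamma\in(0,1)$, with probability at least $1-2e^{-\gamma^2\ell/C}$,

$$(1+\gamma)^{-1}\|A\|_F^2\le\|AH\|_F^2\le(1+\gamma)\|A\|_F^2.\tag{3}$$

## 3 Main Results

In this section, we first pipeline simultaneous iteration and then add verification and deflation. Next, we derive our estimators and analyze their cost. All proofs are in the appendix.

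### 3.1 Pipelined Simultaneous Iteration

We replace each multiplication by a *cell*, shown in Algorithm 1. A cell is an online least-squares learner that receives a feature vector $y$ and a label vector $a$, and returns a fitted label $p$.

> **Algorithm 1: Cell**
>
> 1. **State:** a matrix $\Theta$, initially zero, and a step size $\eta>0$
> 2. **Input:** $y$ and $a$
> 3. $e=(a-\Theta^\top y)/(1+\eta\|y\|^2/2)$
> 4. $\Theta=\Theta+\eta\,ye^\top$
> 5. **return** $p=a-e$

Consider a chain of cells that all receive the features $y_t$. The first has labels $y_t$, and each later cell takes the outputs of its predecessor as labels. To leading order in $\eta$, the state of the $j$-th cell is the time-ordered part of $(\eta\sum_ty_ty_t^\top)^j$. A cell is linear in its labels, so starting from the labels $\Omega^\top y_t$ maintains $\Theta\Omega$ without forming the $d\times d$ matrix $\Theta$.

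Our analysis uses the following exact identity, a version of the energy relation for least-mean-squares filters (Hassibi, Sayed and Kailath 1996).

**Lemma 1.** *Let a cell process any sequence $(y_t,a_t)$ with $y_t,a_t\in\mathbb R^d$, and let $\Theta$ be its final state. Then*

$$\|\Theta\|_F^2/\eta+\sum_t\|p_t\|^2+\sum_t\|e_t\|^2=\sum_t\|a_t\|^2,\tag{4}$$

*and for every unit vector $u$,*

$$\sum_t\langle p_t-y_t,u\rangle^2\le\sum_t\langle a_t-y_t,u\rangle^2+1/\eta.\tag{5}$$

By (5), a direction whose total second moment exceeds $k/\eta$ remains visible after $k$ cells. Therefore, small outputs at the end of the chain certify a spectral bound.

### 3.2 Verified Deflation

For a fixed $\Theta$, an isotropic vector $y$ satisfies $\mathbb E\|\Theta^\top y\|^2=\|\Theta\|_F^2$. We would like to reject every point whose output exceeds this value by a factor $1+O(\gamma)$. If $\Theta$ had a dominant direction, such a strict test would reject a constant fraction of the inliers. We therefore add the dominant subspace of $\Theta$ to a subspace $V$ at regular times, and project later points away from $V$. The remaining quadratic form has a small Frobenius norm, so nearly every inlier in the entire sample passes the test. The order of the inliers then no longer matters.

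Fix $\gamma\in(0,1/20]$, let $g=1+\gamma$, and set

$$R=2\sqrt{d/\gamma},\qquad J=\lceil\log_2R^2\rceil,\qquad k=\Big\lceil\frac{g^2}{\gamma^2}\ln\frac{R^2}{\gamma^2}\Big\rceil,\qquad Q=k(J+1),$$

$$\alpha=\frac{\gamma}{3(J+1)},\qquad\beta=\frac{\alpha}{2Q},\qquad L=3\lceil\log_22d\rceil+1,$$

$$P=\Big\lceil\Big(\frac{1024\,\kappa L^2k^2}{\gamma^4\beta}\Big)^2\Big\rceil,\qquad\phi=\frac{\gamma\beta}{2P\sqrt\kappa}.$$

We divide the stream into $P$ windows of length $b=n/P$. We assume that $P$ divides $n$. Otherwise, we append fewer than $P$ zero vectors and count them as outliers.

There is one *stage* for each level $s=2^J,2^{J-1},\dots,1$. Stage $s$ is a chain of $k$ cells $c=(s,j)$, $j=1,\dots,k$, with step size $\eta_s$. We define

$$\eta_s=\frac{k}{g^9sn},\qquad\theta=\frac{k\gamma}{g^2P},\qquad F_j(i)=nR^2g^{-j}e^{\theta i}.$$

For each window $i$, we draw a Gaussian block $H_i$ with $\ell=\lceil200PQ/\phi^2\rceil$ columns. For each window $i$ and cell $c$, we draw a Gaussian block $G_{i,c}$ with $w=\lceil C\gamma^{-2}\log(nQ)\rceil$ columns. All blocks have $d$ rows, are independent, and are normalized as in Section 2.3. Let $\Omega$ be their concatenation. We write $[H]$ to select the columns or coordinates belonging to a block $H$.

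> **Algorithm 2: Verified Deflation (VD)**
>
> 1. **Initialization:** $V=\{0\}$, $v=0$, and a zero state $\widehat\Theta_c$ for each cell $c$. Mark $\lceil\alpha^{-1}\ln(100/\gamma)\rceil$ independent uniform stream positions as seeds.
> 2. **for** $i=1,\dots,P$ **do**
>    - Add to $V$ the seed points seen so far and the columns of $\widehat\Theta_c[H_i]$ for every $c$. Let $\Pi_i$ be the projection onto $V^\perp$.
>    - For each $c=(s,j)$, set $\Delta_c=g^4s\big(\|\widehat\Theta_c[G_{i,c}]\|_F^2+\gamma^2\eta_sF_j(i-1)\big)$.
>    - **for** each $x_t$ in window $i$ **do**
>      - Set $y_t=\Pi_ix_t$. If $\|y_t\|>R$, reject $x_t$.
>      - **for** $s=2^J,\dots,2,1$ **do**
>        - Set $a=\Omega^\top y_t$.
>        - For $j=1,\dots,k$, feed $(y_t,a)$ to cell $c=(s,j)$, replace $a$ by its output, and reject $x_t$ if $\|a[G_{i,c}]\|^2>\Delta_c$.
>      - Accept $x_t$ and set $v=v+x_t$.
> 3. **return** $V,v$

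When a point is rejected, VD moves to the next point at once and keeps the cell updates already made. Let $S$ denote the set of accepted indices, which is not stored. The following deterministic condition describes the sets that VD preserves.

**Definition 1.** An index set $\mathcal I$ is *spread* around $\mu$ if the vectors $z_t=x_t-\mu$, $t\in\mathcal I$, satisfy:

- (a) $\|z_t\|\le R/2$ for all $t\in\mathcal I$, and $\|Z_{\mathcal I}\|^2\le2n$;
- (b) $\|Z_T\|^2\le3\kappa n/\sqrt P$ for every $T\subseteq\mathcal I$ with $|T|\le b$;
- (c) for every $W\succeq0$ with $\operatorname{tr}W\le1$ and $\|W\|_F\le\phi$, at most $\beta n/P$ indices $t\in\mathcal I$ have $z_t^\top Wz_t>g$.

This condition does not depend on the order of the stream, and it passes to subsets.

**Theorem 2.** *Fix any stream and at most $1/\gamma$ spread sets, possibly with different centers. With probability at least $0.97$, Algorithm 2 satisfies*

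$$\sum_{t\in S}\langle u,x_t\rangle^2\le(1+15\gamma)n\quad\text{for every unit vector }u\perp V,\tag{6}$$

*and $|\mathcal I\setminus S|\le\gamma n$ for each of the given spread sets $\mathcal I$.*

### 3.3 Robust Mean Estimation

Theorem 2 reduces the problem to a low-dimensional one, which can be solved from a small stored sample.

> **Algorithm 3: Robust Mean Estimation via VD**
>
> 1. Run VD with $\gamma=\epsilon$. In the same pass, store the points at $N=\lceil Cm\log(2m)/\epsilon^3\rceil$ independent uniform positions, where $m=PQ\ell+\lceil\alpha^{-1}\ln(100/\gamma)\rceil+1$.
> 2. Let $U=V+\mathrm{span}(v)$, so that $\dim U\le m$.
> 3. Project the stored points onto $U$, and **return** the result of applying Theorem 1 to them inside $U$.

**Theorem 3.** *Let $\epsilon$ be below a small absolute constant, and let Assumptions 1 and 2 hold. There is $n_0=d\cdot\mathrm{poly}(\kappa,1/\epsilon,\log 2d)$ such that, on an $\epsilon$-corrupted stream of length $n\ge n_0$, Algorithm 3 returns $\hat\mu$ with*

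$$\|\hat\mu-\mu\|=O(\epsilon\sqrt\tau)$$

*with probability at least $0.9$. The hidden constant is absolute. In particular, the error for $\mathcal N(\mu,I)$ is $O(\epsilon\sqrt{\log(1/\epsilon)})$.*

Theorem 2 does not require a spread set to be a majority of the stream, so it applies to each component of a mixture separately.

**Theorem 4.** *Let each clean point be $\mu_a+z$, where the component $a$ is drawn with probability $\pi_a\ge16\epsilon$, and $z$ is independent of $a$ and satisfies Assumptions 1 and 2. Let $\epsilon$ be below a small absolute constant. On an $\epsilon$-corrupted stream of length $n\ge d\cdot\mathrm{poly}(\kappa,1/\epsilon,\log 2d)$, Algorithm 2 with $\gamma=\epsilon^2$ satisfies, with probability at least $0.9$,*

$$\sum_a\pi_a\langle u,\mu_a\rangle^2=O(\epsilon\tau)\quad\text{for every unit vector }u\perp V.$$

Thus, each $\mu_a$ lies within $O(\sqrt{\epsilon\tau/\pi_a})$ of $V$. This is a one-pass, outlier-robust counterpart of the spectral projection of Vempala and Wang (2004). It applies, for example, to data sorted by component.

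### 3.4 Space and Runtime Analysis

The quantities $P,Q,\ell,w,m$ and $N$ are all at most $\mathrm{poly}(\kappa,1/\epsilon,\log n)$. Algorithm 3 stores the following.

- The matrix $\Omega$ and the $Q$ cell states, each of size $d\times P(\ell+Qw)$.
- The seed points, the vector $v$ and an orthonormal basis of $V$, which take $O(dm)$ numbers.
- The $N$ sampled points.

Hence, the space is $d\cdot\mathrm{poly}(\kappa,1/\epsilon,\log n)$. Each point needs one projection and at most $Q$ cell updates, and the offline step handles only $N$ points in dimension at most $m$. The total time is therefore $nd\cdot\mathrm{poly}(\kappa,1/\epsilon,\log n)$.

### 3.5 Discussions

First, several ingredients come from earlier work. Diakonikolas et al. (2018) treat a few high-variance directions separately and filter with a high-rank quadratic form in the offline setting. Sketched outlier scores appear in Dong, Hopkins and Li (2019) and Diakonikolas et al. (2022). Reserving fresh probes for each window is a form of sketch switching (Ben-Eliezer et al. 2020). Lemma 2 in the appendix is a version of the classical triangular truncation bound (Kwapień and Pełczyński 1970), and Price and Xun (2024) use a related dyadic argument. The new step is a verified chain of cells that certifies the spectral norm up to a factor $1+O(\gamma)$ in one pass, together with a deflation that lets arbitrarily ordered inliers pass its tests.

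Second, our result has limitations. Assumption 1 excludes some distributions covered by Diakonikolas et al. (2022) in the i.i.d. model. For instance, a scale mixture of Gaussians can have $\kappa$ of order $d$. Our space is polynomial in $1/\epsilon$, whereas theirs is polylogarithmic. The polynomials also have high degree and are not optimized, so the contribution is theoretical and we report no experiments.

## 4 Conclusions

In this paper, we propose verified deflation and use it for robust mean estimation when the adversary controls both the outliers and the order. For Gaussian and isotropic log-concave data, one pass with space and sample size nearly linear in $d$ attains the dimension-free error of offline filtering. It remains open whether this error can be attained for all subgaussian distributions, and whether the space can be made polylogarithmic in $1/\epsilon$.

## A Theoretical Analysis

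### A.1 Proof of Theorem 2

For each cell, consider an *ideal* copy that receives the same points, but where each stage starts from the labels $y_t$ instead of $\Omega^\top y_t$. In this proof, $\Theta$, $p_t$ and $e_t$ refer to the ideal copies. By linearity, the real state is $\Theta\Omega$ and the real output is $\Omega^\top p_t$. Let $\Theta_{c,i}$ be the ideal state of $c=(s,j)$ at the start of window $i$, and define

$$D_{c,i}=\|\Theta_{c,i}\|_F^2+\gamma^2\eta_sF_j(i-1),\qquad W_{c,i}=\Pi_i\Theta_{c,i}\Theta_{c,i}^\top\Pi_i/D_{c,i}.$$

**Step 1: the probes are accurate.** Condition on the seeds. Order the blocks by window. Within window $i$, put $H_i$ first, followed by the blocks $G_{i,c}$ in the order in which the cells are visited.

The states $\Theta_{c,i}$ are determined by the blocks preceding $H_i$. A cell is updated before its own test is applied, so its ideal outputs during window $i$ are determined by the blocks preceding $G_{i,c}$. Hence, (2) and (3) apply conditionally on the preceding blocks.

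Since $\Pi_i\Theta_{c,i}H_i=0$, we have

$$\Pi_i\Theta_{c,i}\Theta_{c,i}^\top\Pi_i=\Pi_i\Theta_{c,i}(I-H_iH_i^\top)\Theta_{c,i}^\top\Pi_i.$$

By (2), Markov's inequality and a union bound over the $PQ$ pairs $(c,i)$, with probability at least $0.99$,

$$\operatorname{tr}W_{c,i}\le1\quad\text{and}\quad\|W_{c,i}\|_F\le\phi\qquad\text{for all }c,i.\tag{7}$$

Next, apply (3) to the at most $2nQ$ states and outputs used in the tests. With probability at least $0.99$, all their squared norms are estimated within a factor $g$. Then, for every point that reaches $c=(s,j)$ in window $i$,

$$\|p_t\|^2\le g^2sD_{c,i}\ \Longrightarrow\ \text{the point passes }c\ \Longrightarrow\ \|p_t\|^2\le g^6sD_{c,i}.\tag{8}$$

We assume (7) and (8) from now on.

**Step 2: the spectral bound.** Fix a stage $s$ and write $\eta=\eta_s$. Let $S_0$ be the set of points entering the stage, and let $S_j$ be the set of those that pass its $j$-th cell. Let $p_t^j$ be the output of that cell, with $p_t^0=y_t$. Define $E_j(i)$ as the sum of $\|p_t^j\|^2$ over $t\in S_j$ in the first $i$ windows. We claim that

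$$E_j(i)\le F_j(i)\qquad\text{for all }i,j.\tag{9}$$

This is clear for $i=0$, and it holds for $j=0$ because $E_0(i)\le nR^2$. For $c=(s,j)$ with $j\ge1$, identity (4) gives

$$\|\Theta_{c,i}\|_F^2\le\eta\big(E_{j-1}(i-1)-E_j(i-1)\big).$$

Let $h=bg^6s\eta=k/(g^3P)\le1$. By (8) and induction on $i$,

$$\begin{aligned}E_j(i)&\le E_j(i-1)+bg^6sD_{c,i}\\&\le(1-h)E_j(i-1)+hE_{j-1}(i-1)+h\gamma^2F_j(i-1)\\&\le(1-h+hg+h\gamma^2)F_j(i-1)\\&=(1+\theta)F_j(i-1)\le F_j(i).\end{aligned}$$

This proves (9). Because $\ln g\ge\gamma/g$, it follows that

$$E_k(P)\le nR^2\exp(k\gamma/g^2-k\gamma/g)=nR^2\exp(-k\gamma^2/g^2)\le\gamma^2n.$$

Now apply (5) to the $k$ cells in turn, dropping the nonnegative terms of rejected points after each cell. For every unit vector $u$, this gives $\sum_{t\in S_k}\langle p_t^k-y_t,u\rangle^2\le k/\eta=g^9sn$. Therefore,

$$\|Y_{S_k}\|^2\le\big(\sqrt{g^9sn}+\gamma\sqrt n\big)^2\le g^{11}sn\le(1+15\gamma)sn\le2sn,\tag{10}$$

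where we used $\gamma\le1/20$. The subspace $V$ only grows, so $\langle y_t,u\rangle=\langle x_t,u\rangle$ whenever $u$ is orthogonal to the final $V$. Taking $s=1$ in (10) proves (6).

We also record that the input of every stage satisfies

$$\|Y_{S_0}\|^2\le4sn.\tag{11}$$

For $s=2^J$, this follows from $\|y_t\|\le R$. For the other stages, it follows from (10) at level $2s$.

**Step 3: one cell rejects few points of a spread set.** Let $\mathcal I$ be spread around $\mu$, and let $\rho_i=\|\Pi_i\mu\|$, which is nonincreasing in $i$. Call window $i$ *ready for $s$* if

$$\rho_i\le R/2\qquad\text{and}\qquad\rho_i^2\le16s/\alpha.$$

We claim that a cell $c=(s,j)$ rejects at most $2\beta n$ points of $\mathcal I$ in total during the windows that are ready for $s$. We need the following lemma, in which $\operatorname{tril}(\cdot)$ keeps the entries below the diagonal, halves the diagonal, and sets the other entries to zero.

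**Lemma 2.** *If $A$ and $B$ have $d$ columns and equally many rows, then $\|\operatorname{tril}(AB^\top)\|\le L\|A\|\|B\|$.*

Let $T_i$ be the set of points that reach $c$ in window $i$, and write $\eta=\eta_s$. For $t\in T_i\cap\mathcal I$, Algorithm 1 gives

$$p_t=\Theta_{c,i}^\top\Pi_iz_t+\Theta_{c,i}^\top\Pi_i\mu+r_t,$$

$$r_t=\eta\sum_{t'\in T_i,\ t'<t}\langle y_t,y_{t'}\rangle e_{t'}+\frac\eta2\|y_t\|^2e_t.$$

We bound the three terms of $p_t$ in a ready window.

By (7) and Definition 1(c), the first term has norm at most $\sqrt{gD_{c,i}}\le(1+\gamma/2)\sqrt{sD_{c,i}}$, except for at most $\beta n/P$ points. This gives at most $\beta n$ exceptions over all windows.

By (7), the squared norm of the second term is at most $\phi\rho_i^2D_{c,i}$. Since $\phi\le\alpha\gamma^2/256$, this is at most $\gamma^2sD_{c,i}/16$.

For the third term, Definition 1(b) and $\sqrt P\ge16/\alpha$ give

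$$\|Y_{T_i\cap\mathcal I}\|^2\le2b\rho_i^2+\frac{6\kappa n}{\sqrt P}\le\frac{8\kappa sn}{\sqrt P}.$$

Let $\omega_i=\sum_{t\in T_i}\|e_t\|^2$. Apply Lemma 2 with $B=Y_{T_i}$, and with $A$ obtained from $B$ by zeroing the rows outside $\mathcal I$. Together with (11), this yields

$$\sum_{t\in T_i\cap\mathcal I}\|r_t\|^2\le\eta^2L^2\cdot\frac{8\kappa sn}{\sqrt P}\cdot4sn\cdot\omega_i.$$

Recall that $D_{c,i}\ge\gamma^2\eta F_j(i-1)$ and $\eta sn\le k$. Hence, the number of points of $\mathcal I$ in ready windows with $\|r_t\|^2>\gamma^2sD_{c,i}/16$ is at most

$$\frac{512\,\kappa L^2kn}{\gamma^4\sqrt P}\sum_{i=1}^P\frac{\omega_i}{F_j(i-1)}.\tag{12}$$

By (4) and (9), we have $\omega_1+\dots+\omega_i\le F_{j-1}(i)$ for every $i$. Summation by parts then gives

$$\sum_{i=1}^P\frac{\omega_i}{F_{j-1}(i)}\le1+P(1-e^{-\theta})\le1+k\gamma\le k.$$

Moreover, $F_{j-1}(i)=ge^\theta F_j(i-1)\le2F_j(i-1)$. Thus, the sum in (12) is at most $2k$, and (12) is at most $\beta n$ by the choice of $P$.

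Apart from these $2\beta n$ exceptions, we have

$$\|p_t\|\le(1+\gamma/2+\gamma/4+\gamma/4)\sqrt{sD_{c,i}}=g\sqrt{sD_{c,i}}.$$

Such points pass by (8), which proves the claim.

**Step 4: the windows soon become ready.** We may assume that $|\mathcal I|>\gamma n$. With probability at least $1-\gamma/100$, one of the first $\lceil\alpha n\rceil$ points of $\mathcal I$ is a seed. All windows after that seed have $\rho_i\le R/2$, and so they are ready for $2^J$. Since $b\le\alpha n$, at most $2\alpha n$ points of $\mathcal I$ precede these windows. Within them, every point of $\mathcal I$ passes the test $\|y_t\|\le R$.

Suppose that the windows from $i_0$ onward are ready for some $s>1$. They are then ready for every higher level. Let $i_1$ be the first index such that windows $i_0,\dots,i_1$ contain at least $2\alpha n$ points of $\mathcal I$. These windows contain at most $3\alpha n$ such points.

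By Step 3, the stages of level at least $s$ reject at most $2\beta nQ=\alpha n$ of them. Hence, a set $T$ of at least $\alpha n$ of them passes stage $s$. If $\rho_{i_1}>0$, let $u=\Pi_{i_1}\mu/\rho_{i_1}$. For $t\in T$, we have $\langle y_t,u\rangle=\rho_{i_1}+\langle z_t,u\rangle$. By (10) and Definition 1(a),

$$\rho_{i_1}\sqrt{\alpha n}\le\|Y_T\|+\|Z_T\|\le2\sqrt{2sn}.$$

Thus, $\rho_{i_1}^2\le8s/\alpha$, and the windows after $i_1$ are ready for $s/2$.

We repeat this argument for the $J$ levels above $1$. Each $i_1$ exists because $|\mathcal I|>\gamma n=3(J+1)\alpha n$. After at most $(2+3J)\alpha n$ points of $\mathcal I$, all remaining windows are ready for $1$, and at most $\alpha n$ further points of $\mathcal I$ are rejected. Therefore, $|\mathcal I\setminus S|\le3(J+1)\alpha n=\gamma n$. A union bound over the seed events of at most $1/\gamma$ sets completes the proof. ∎

### A.2 Proof of Lemma 1

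Fix vectors $f$ and $u$. Let $\vartheta_t=\Theta_tf$, where $\Theta_t$ is the state after step $t$. Algorithm 1 gives

$$\vartheta_t-\vartheta_{t-1}=\eta\langle e_t,f\rangle y_t,\qquad\langle p_t,f\rangle=\tfrac12\langle y_t,\vartheta_t+\vartheta_{t-1}\rangle.$$

Put $q_t=\langle p_t,f\rangle-\langle y_t,u\rangle$. Since $a_t=p_t+e_t$, we obtain

$$\frac{\|\vartheta_t-u\|^2-\|\vartheta_{t-1}-u\|^2}{\eta}=2\langle e_t,f\rangle q_t=\big(\langle a_t,f\rangle-\langle y_t,u\rangle\big)^2-\langle e_t,f\rangle^2-q_t^2.$$

Now sum over $t$, using $\vartheta_0=0$. Taking $u=0$ and summing over $f$ in an orthonormal basis gives (4). Taking $f=u$ to be a unit vector gives (5). ∎

### A.3 Proof of Lemma 2

Normalize so that $\|A\|=\|B\|=1$. Give index $t$ the mass $\|A_t\|^2+\|B_t\|^2$, where $A_t$ and $B_t$ are the $t$-th rows. The total mass is at most $2d$.

Any interval of indices splits into a left part, a single index and a right part, where each of the two parts has at most half of the mass. The triangle on the interval is then the sum of the triangles on the two parts, two rectangular submatrices of $AB^\top$, and half of one diagonal entry. Each of the last three pieces has norm at most $1$.

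Apply this splitting recursively to depth $\lceil\log_22d\rceil$. The intervals at one depth are disjoint, so the pieces removed at that depth form a block diagonal matrix of norm at most $3$. Each remaining interval $T$ has mass at most $1$, so its triangle has norm at most $\|A_T\|_F\|B_T\|_F\le1$. These triangles also form a block diagonal matrix. The total norm is therefore at most $L$. ∎

### A.4 Proof of Theorem 3

We use the following uniform convergence bound.

**Lemma 3.** *Let $\xi\in\mathbb R^m$ satisfy $\|\xi\|^2\le B$ and $\|\mathbb E\xi\xi^\top\|=O(1)$. Fix $M\ge0$ and $\zeta\in(0,1)$, and draw $N\ge CB\log(2m)/\zeta^2$ independent copies of $\xi$. With probability at least $0.999$, their mean is within $\zeta$ of $\mathbb E\xi$, and the empirical mean of $(\xi^\top W\xi-M)_+$ is within $\zeta$ of its expectation for all $W\succeq0$ with $\operatorname{tr}W\le1$.*

Call a random vector $z$ *tame* if

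$$\|\mathbb Ez\|=O(\epsilon\sqrt\tau),\qquad\|\mathbb Ezz^\top-I\|=O(\epsilon\tau),\qquad\sup_{\|u\|=1}\mathbb E(\langle u,z\rangle^2-\tau)_+=O(\epsilon\tau).$$

A multiset is tame if a uniform element of it is tame. We enlarge the hidden constants only a bounded number of times.

If $z$ is tame and $\mathcal E$ is an event of probability $O(\epsilon)$, then for every unit vector $u$,

$$\mathbb E[\langle u,z\rangle^2\mathbf 1_{\mathcal E}]\le\tau\Pr[\mathcal E]+O(\epsilon\tau)=O(\epsilon\tau),\qquad|\mathbb E[\langle u,z\rangle\mathbf 1_{\mathcal E}]|=O(\epsilon\sqrt\tau),\tag{13}$$

where the second bound follows from the first by Cauchy–Schwarz. Since $1\le\tau\le1/\epsilon$, tameness is preserved when we set $z$ to zero on $\mathcal E$ or condition on the complement of $\mathcal E$. It is also preserved by orthogonal projection onto a subspace, with $I$ read as the identity of that subspace.

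**Step 1: the inliers are spread and tame.** This step holds for any $\gamma\le\epsilon$. The clean noise $z$ is tame by Assumptions 1 and 2. Let $\xi=z\,\mathbf 1[\|z\|^2\le d/\gamma]$. Truncation has probability at most $\gamma$, so $\xi$ is tame.

Apply Lemma 3 to the $n$ clean samples of $\xi$, with $\zeta=\gamma\beta/(2P)$ and $M\in\{0,1,\tau,\sqrt P\}$. This requires

$$n\ge n_0=\frac{Cd\log(2d)}{\gamma\zeta^2}=d\cdot\mathrm{poly}(\kappa,1/\gamma,\log 2d).$$

With probability at least $0.99$, the four conclusions hold and, by Chebyshev's inequality, at most $2\gamma n$ points are truncated. The cases $M=0$ and $M=\tau$ show that the multiset $\{\xi_t\}$ is tame.

Let $\mathcal I$ index the stream points that are neither replaced nor truncated, so that $|\mathcal I|\ge(1-3\epsilon)n$. We check Definition 1.

- Condition (a) follows from the truncation and the case $M=0$.
- For (b), let $X=\langle u,z\rangle^2$, which has mean at most $1$ and variance at most $\kappa$. For $M=\sqrt P$, we have $(X-M)_+\le(X-\mathbb EX)^2/(4(M-1))$, so $\mathbb E(X-M)_+\le\kappa/\sqrt P$. If $T\subseteq\mathcal I$ and $|T|\le b$, then
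$$\sum_{t\in T}\langle u,z_t\rangle^2\le b\sqrt P+n\big(\kappa/\sqrt P+\zeta\big)\le3\kappa n/\sqrt P.$$
- For (c), we have $\mathbb Ez^\top Wz\le1$, and hence $\mathbb E(z^\top Wz-1)_+\le\sqrt\kappa\,\phi=\zeta$. The case $M=1$ gives $\sum_{t\in\mathcal I}(z_t^\top Wz_t-1)_+\le2\zeta n$. At most $2\zeta n/\gamma=\beta n/P$ terms of this sum exceed $\gamma$.

These events concern only the clean sample, so they hold whatever the adversary does.

**Step 2: $\mu$ is close to $U$.** Now take $\gamma=\epsilon$. By Theorem 2, with probability at least $0.97$, the bound (6) holds and $T=\mathcal I\cap S$ has at least $(1-4\epsilon)n$ elements. By (13), the multiset $\{z_t:t\in T\}$ is tame.

Let $\rho=\operatorname{dist}(\mu,U)$. If $\rho>0$, choose a unit vector $u\perp U$ with $\langle u,\mu\rangle=\rho$. Let $\bar z=O(\epsilon\sqrt\tau)$ be the mean of $\langle u,z_t\rangle$ over $T$. A second moment is at least the corresponding variance, so

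$$\sum_{t\in T}\langle u,x_t\rangle^2\ge\sum_{t\in T}\langle u,z_t\rangle^2-|T|\bar z^2\ge(1-O(\epsilon\tau))n.$$

Subtracting this from (6) gives $\sum_{t\in S\setminus T}\langle u,x_t\rangle^2=O(\epsilon\tau n)$. Moreover, $\sum_{t\in S}\langle u,x_t\rangle=\langle u,v\rangle=0$ and $|S\setminus T|\le4\epsilon n$. By Cauchy–Schwarz,

$$|T|\,|\rho+\bar z|=\Big|\sum_{t\in S\setminus T}\langle u,x_t\rangle\Big|\le\sqrt{4\epsilon n\cdot O(\epsilon\tau n)}=O(\epsilon\sqrt\tau\,n).$$

Hence, $\rho=O(\epsilon\sqrt\tau)$.

**Step 3: estimation inside $U$.** Condition on the stream and on the coins of VD. This fixes $U$, while the $N$ stored positions remain independent and uniform. Let $\Pi_U$ be the projection onto $U$. For a uniform position $t$, define $\xi'=\Pi_Uz_t$ if $t\in\mathcal I$ and $\|\Pi_Uz_t\|^2\le m/\epsilon$, and $\xi'=0$ otherwise.

The second case has probability $O(\epsilon)$ by Definition 1(a) and Markov's inequality. Hence, $\xi'$ is tame in $U$. Apply Lemma 3 with $B=m/\epsilon$, $\zeta=\epsilon$ and $M\in\{0,\tau\}$. With probability at least $0.99$, the sampled values of $\xi'$ form a tame multiset, and only $O(\epsilon N)$ of them arise from the second case.

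By (13), there is $\epsilon'=\Theta(\epsilon)$ such that a $1-\epsilon'$ fraction of the projected points is $(C\epsilon',O(\epsilon\sqrt\tau))$-stable around $\Pi_U\mu$. Theorem 1 then returns $\hat\mu$ with $\|\hat\mu-\Pi_U\mu\|=O(\epsilon\sqrt\tau)$. Together with Step 2, this proves the error bound. The failure probabilities sum to less than $0.1$. ∎

### A.5 Proof of Lemma 3

The expected error of the sample mean is at most $\sqrt{B/N}$. For the second claim, the map $x\mapsto(x-M)_+$ is $1$-Lipschitz and vanishes at $0$. Let $\sigma_t$ be independent random signs. By symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12), the expected supremum of the deviation is at most

$$\frac4N\,\mathbb E\sup_W\Big|\sum_t\sigma_t\xi_t^\top W\xi_t\Big|=\frac4N\,\mathbb E\Big\|\sum_t\sigma_t\xi_t\xi_t^\top\Big\|.$$

The matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1) states that independent centered symmetric $m\times m$ matrices $A_t$ with $\|A_t\|\le B$ satisfy

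$$\mathbb E\Big\|\sum_tA_t\Big\|\le\sqrt{2\nu\log(2m)}+\tfrac13B\log(2m),\qquad\nu=\Big\|\sum_t\mathbb EA_t^2\Big\|.$$

Here $\nu=O(NB)$, so the expected supremum is $O(\sqrt{B\log(2m)/N})$. Both claims now follow from Markov's inequality. ∎

### A.6 Proof of Theorem 4

Apply Step 1 of Section A.4 to the noise vectors, with $\gamma=\epsilon^2$. The points of $\mathcal I$ from component $a$ form a set $\mathcal I_a$ that is spread around $\mu_a$. There are at most $1/\epsilon$ components. Hence, by Theorem 2, the bound (6) holds and the sets $T_a=\mathcal I_a\cap S$ together contain at least $(1-4\epsilon)n$ points.

Let $n_a$ be the number of clean samples from component $a$. By Chebyshev's inequality and a union bound, with probability at least $0.99$, every $a$ has $n_a\ge\pi_an/2\ge8\epsilon n$, and the mean of its $n_a$ truncated noise vectors has norm $O(\epsilon\sqrt\tau)$. In particular, $|T_a|\ge n_a/2\ge\pi_an/4$.

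Fix a unit vector $u\perp V$. Put $\rho_a=\langle u,\mu_a\rangle$ and $f_a=\sum_{t\in T_a}\langle u,z_t\rangle$. Let $q_a$ be the sum of $\langle u,\xi_t\rangle^2$ over the $n_a-|T_a|\le|T_a|$ clean samples of component $a$ that are missing from $T_a$. By (13), $\sum_aq_a=O(\epsilon\tau n)$. By Cauchy–Schwarz,

$$|f_a|\le O(n_a\epsilon\sqrt\tau)+\sqrt{|T_a|q_a},\qquad\text{so}\qquad\sum_a\frac{f_a^2}{|T_a|}=O(\epsilon\tau n).$$

Using $2\rho_af_a\ge-|T_a|\rho_a^2/2-2f_a^2/|T_a|$ and the tameness of the noise on $\bigcup_aT_a$, we obtain

$$\begin{aligned}(1+15\gamma)n&\ge\sum_a\sum_{t\in T_a}\big(\rho_a+\langle u,z_t\rangle\big)^2\\&\ge\sum_a\sum_{t\in T_a}\langle u,z_t\rangle^2+\frac12\sum_a|T_a|\rho_a^2-2\sum_a\frac{f_a^2}{|T_a|}\\&\ge(1-O(\epsilon\tau))n+\frac n8\sum_a\pi_a\rho_a^2.\end{aligned}$$

Therefore, $\sum_a\pi_a\rho_a^2=O(\epsilon\tau)$. The failure probabilities sum to less than $0.1$. ∎
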